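# The Price of Full Curvature: Newton's Method Cannot Learn LayerNorm Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a full Transformer block has recently been computed. We ask what Newton's method does with it, and find an exact conservation law. If a LayerNorm feeds a linear layer whose gradient has the largest possible rank, then every Newton step merely multiplies the LayerNorm gain by a scalar. This holds for any loss, depth, step size and dataset size. In a post-norm block the other weights cannot make up for the gain. For almost every teacher, the conservation law therefore imposes a loss floor that does not vanish as the dataset grows. For the usual smooth activations, Newton's method with generic step sizes stays above this floor from almost every initialization with positive gain. Gauss–Newton converges quadratically near the same minimizer, although the two curvature matrices agree there. With damping $\|\nabla\mathcal L\|^\alpha$, $0<\alpha<2$, Newton's method has order $\min(1+\alpha,3-\alpha)$. The same mechanism freezes the entire first layer of a wide tanh network.

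**Keywords:** Transformer Hessians, Layer Normalization, Newton's method, Gauss–Newton, Conservation laws, Identifiability.

## 1 Introduction

Curvature is widely used to explain how Transformers (Vaswani et al., 2017) train and to design optimizers for them. The Hessian of self-attention was derived by Ormaniec et al. (2024). The paper *Closing the Curvature Gap* (CCG) adds LayerNorm and the feed-forward network (FFN), and proposes curvature-aware training as an application. It holds the LayerNorm gain $\gamma$ fixed for simplicity, while noting that $\gamma$ is normally learned.

This leaves a basic question: if we have the full Hessian, gain included, can Newton's method train the block? At a zero-loss minimizer the Hessian equals the Gauss–Newton matrix, so one expects the two methods to behave alike nearby.

We show that they do not. Because LayerNorm centers its input, the FFN has weight directions that do not affect the loss. Gauss–Newton ignores them. The exact Hessian couples them to $\gamma$, and in the Newton system they act as Lagrange multipliers that forbid any change in the ratios $\gamma_i/\gamma_j$. Up to one scalar, Newton's method itself enforces the simplification made in CCG.

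**Contributions.**

- We prove that Newton's method conserves the line spanned by a LayerNorm gain, exactly and in discrete time (Theorem 1).
- We deduce a global loss floor for the post-norm block, which more data does not remove (Theorems 2 and 3).
- We describe the limit of the iterates and find the sharp order of convergence under damping (Theorem 4).
- We show that the same mechanism freezes a whole layer of a wide network (Theorem 5).

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 solves a small example, and Section 6 discusses limitations. All proofs are in Appendices A and B.

## 2 Related Work

**Transformer Hessians.** Ormaniec et al. (2024) and CCG give formulas for Hessian blocks, and Zhang et al. (2024) relate the differences between blocks to optimizer behavior. Our results come from the mixed block between $\gamma$ and the first FFN matrix, which is absent when $\gamma$ is fixed.

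**Symmetries and Dead Directions.** Differentiating a symmetry to obtain gradient and Hessian identities is standard (Kunin et al., 2021), and Lemma 1 is an identity of this kind. Brody et al. (2023) study the projection inside LayerNorm. Shirodkar and Narayanan (2026) study the dead directions it creates, and we borrow their term. Functions whose Hessian is everywhere singular along moving directions go back to Gordan and Noether (1876). We show that dead directions prevent Newton's method from moving *other* parameters, which do affect the loss.

**Newton's Method at Non-Isolated Minima.** The continuous Newton flow preserves the direction of the gradient (Smale, 1976). On the Rayleigh quotient, a Newton step only doubles the iterate (Absil et al., 2008, Chapter 2). This is the closest precedent we know, and it relies on scale invariance, which we do not need. Rebjock and Boumal (2025) show by example that a Newton step can behave badly near a manifold of minima, and prove fast convergence for regularized methods. Quadratic convergence is classical for Gauss–Newton-type methods (Ben-Israel, 1966; Fan and Yuan, 2005) and for damped Newton on convex problems with an error bound (Li et al., 2004). We obtain failure for all time, from almost every starting point, in a standard architecture.

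**Newton versus Gauss–Newton in Deep Learning.** Poor performance of Newton's method has been attributed to saddle points (Dauphin et al., 2014) and contrasted with the error whitening of Gauss–Newton (Best McKay et al., 2026). Riedl et al. (2026) analyze Newton training in the overparameterized limit. To our knowledge, the exact finite-width obstruction below has not been observed.

## 3 Preliminaries

Let $C=I_d-\frac1d\mathbf 1\mathbf 1^\top$ be the projection onto $E=\mathbf 1^\perp$. For $\varepsilon\ge0$ put
$$N(u)=\frac{Cu}{\sqrt{\|Cu\|^2/d+\varepsilon}},$$
with $0/0=0$. It acts on matrices row by row. For $X\in\mathbb R^{L\times d}$ and $\Gamma=\operatorname{diag}(\gamma)$, the post-norm block is
$$Y=N\Big(X+\operatorname{softmax}\Big(\tfrac{XW_QW_K^\top X^\top}{\sqrt{d_K}}\Big)XW_V\Big)\Gamma,\qquad Z=N\big(Y+\sigma(YW_1)W_2\big).\tag{1}$$
Here $W_Q,W_K\in\mathbb R^{d\times d_K}$, $W_V\in\mathbb R^{d\times d}$ and $W_1,W_2^\top\in\mathbb R^{d\times n}$. The parameter $w\in\mathbb R^p$ consists of these five matrices and $\gamma$. We write $\mathcal L_k$ for the mean squared error on $k$ samples.

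The rows of $N(\cdot)$ lie in $E$. With $W=W_1$ and $v$ denoting the other matrices, the loss therefore has the form
$$\mathcal L(w)=F(\pi(w)),\qquad \pi(\gamma,W,v)=(\gamma,\,C\Gamma W,\,v).\tag{2}$$
The second argument of $F$ ranges over matrices with columns in $E$. Form (2) holds for any loss and any network in which a matrix $W$ is applied only to outputs of a LayerNorm with gain $\gamma$ and no shift.

Write $g=\nabla\mathcal L$, $H=\nabla^2\mathcal L$ and $G=\nabla_W\mathcal L\in\mathbb R^{d\times n}$. A *Newton direction* is any solution of $H\delta=-g$. *Newton's method* is $w_{t+1}=w_t+\eta_t\delta_t$, with any choice of Newton directions. By (2), $\operatorname{rank}G\le d-1$.

**Assumption 1.** *The loss is $C^2$ near $w$, no entry of $\gamma$ is zero, and $\operatorname{rank}G=d-1$.*

Theorem 3 verifies this assumption along whole trajectories. The loss floor is proved in the following setting.

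**Assumption 2.** *We have $d\ge4$, $n\ge d-1$, $1\le d_K\le d$ and $L\ge2$. The inputs are i.i.d. with a positive density, and the targets are the outputs of a teacher $w^*$ of the same size. One of the following holds:*

- ***(R)*** *$\sigma$ is ReLU and $\varepsilon=0$, as in CCG;*
- ***(S)*** *$\sigma$ is GELU, SiLU, softplus or tanh, and $\varepsilon>0$.*

## 4 Method

### 4.1 A Conservation Law

**Lemma 1** (Dead directions). *Let $w=(\theta,W)$ and let $\mathcal L$ be $C^2$ near $w$. Suppose that a $C^1$ vector $\nu(\theta)$ satisfies $\mathcal L(\theta,W+\nu(\theta)\mu^\top)=\mathcal L(\theta,W)$ for all nearby $(\theta,W)$ and all $\mu$. Then $\xi_\mu=(0,\nu\mu^\top)$ satisfies*
$$\langle g,\xi_\mu\rangle=0,\qquad \langle H\xi_\mu,\delta\rangle=-\mu^\top G^\top D\nu[\delta_\theta]\quad\text{for all }\delta .$$
*In particular, every Newton direction has $G^\top D\nu[\delta_\theta]=0$.*

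For (2) we take $\nu=(1/\gamma_1,\dots,1/\gamma_d)$, since $C\Gamma\nu=0$. In the coordinates $(\gamma,W,v)$, the lemma gives
$$H\xi_\mu=(\Gamma^{-2}G\mu,\;0,\;0).\tag{3}$$
The Gauss–Newton matrix annihilates $\xi_\mu$, so (3) comes entirely from the functional part of the Hessian. Define the linear subspaces
$$\mathcal D=\{\xi_\mu:\mu\in\mathbb R^n\},\qquad \mathcal V_\gamma=\{(\gamma',W',v'):\gamma'\in\mathbb R\gamma\}.$$

**Theorem 1** (Frozen gains). *Let $\mathcal L$ have the form (2), and let Assumption 1 hold at $w$.*

1. *Every Newton direction has $\delta_\gamma\in\mathbb R\gamma$. Hence Newton's method, with any step sizes, stays in $\mathcal V_{\gamma_0}$ as long as its iterates satisfy Assumption 1.*
2. *Every Newton direction of $\mathcal L$ is a Newton direction of the restriction $\mathcal L|_{\mathcal V_\gamma}$. Conversely, every Newton direction of the restriction becomes one of $\mathcal L$ after adding a suitable element of $\mathcal D$.*
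3. *$H$ has at least $d-1$ negative eigenvalues and at least $n-d+1$ zero eigenvalues.*

See Appendix B.1. From the usual initialization $\gamma_0=\mathbf 1$, all $d$ gains remain equal. In a deep network the theorem applies to each LayerNorm separately.

A trainable shift $\beta$ and bias $b_1$ do not change part 1. Append $b_1^\top$ to $W$ as a last row, and append $-\sum_i\beta_i/\gamma_i$ to $\nu$. If the enlarged gradient has its maximal rank $d$, Lemma 1 gives $D\nu[\delta]\in\mathbb R\nu$, so again $\delta_\gamma\in\mathbb R\gamma$.

### 4.2 The Loss Floor of the Transformer Block

In a pre-norm block the gain can be absorbed into the matrices that follow it. In (1) it also multiplies the skip connection, so freezing it has a cost. Fix $\gamma_0$ with positive entries and define
$$\mathfrak f_k=\inf\{\mathcal L_k(w):w\in\mathcal V_{\gamma_0}\}.$$
The infimum allows arbitrarily large weights.

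**Theorem 2** (Loss floor). *Under Assumption 2, for almost every teacher, the following hold almost surely.*

1. *As $k\to\infty$, $\mathfrak f_k$ converges to a positive limit. In case (S), $\mathfrak f_k>0$ for every $k\ge p$.*
2. *For all large $k$, and for all $k\ge p$ in case (S), Gauss–Newton with the pseudoinverse converges quadratically to zero loss from every point of a neighborhood of $w^*$.*

See Appendix B.2. In both cases, Newton's method started with gain $\gamma_0$ cannot go below $\mathfrak f_k$ while Assumption 1 holds. In case (S) we can remove that assumption.

**Theorem 3** (Global failure). *Let Assumption 2(S) hold and let $k\ge p$. For almost every teacher, dataset and initial point with gain $\gamma_0$, the Newton equation is solvable at every iterate, Assumption 1 holds at every iterate, and*
$$\mathcal L_k(w_t)\ge\mathfrak f_k>0\qquad\text{for all }t,$$
*provided that each $\eta_t$ avoids a discrete set determined by $w_t$ and $\delta_t$.*

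See Appendix B.3. The proviso holds almost surely if each step size is perturbed by independent continuous noise, however small. By Fubini's theorem, the failure occurs from almost every initial point with positive gain. For a teacher with positive gain, this includes almost all of the neighborhood in which Gauss–Newton converges quadratically.

### 4.3 Local Behavior and Damping

The damped step solves $(H+\lambda I)\delta=-g$ with $\lambda>0$. Write $\delta=\delta^0+\xi_\mu$ with $\delta^0\perp\mathcal D$, and let $H_0$ be the compression of $H$ to $\mathcal D^\perp$. Projecting the equation onto $\mathcal D$ and $\mathcal D^\perp$ and using (3) gives the equivalent system
$$\mu=-\frac{G^\top\Gamma^{-2}\delta_\gamma}{\lambda\|\nu\|^2},\qquad \Big(H_0+\lambda I-\frac1\lambda K\Big)\delta^0=-g,\qquad K=\frac{\Gamma^{-2}GG^\top\Gamma^{-2}}{\|\nu\|^2},\tag{4}$$
where $K$ acts on the $\gamma$ block. Small damping thus adds a large negative curvature to the gain.

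**Assumption 3.** *The function $F$ in (2) is $C^3$ and has a local minimum with positive definite Hessian at $z^*=\pi(w^*)$. No entry of $\gamma^*$ is zero, and $n\ge d-1\ge1$.*

By Lemma 3 and Appendix B.2, this holds almost surely for almost every teacher in case (S) with $k\ge p$. For this we hold $W_K$ fixed, which removes the query–key symmetry, and discard the row means of $W_V$ and $W_2$, which never enter the loss. Put $e(w)=\|\pi(w)-z^*\|$.

**Theorem 4** (Limit and order of convergence). *Let Assumption 3 hold and let $w_0$ be close enough to $w^*$.*

1. *Suppose $\gamma^*\notin\mathbb R\gamma_0$. Run Newton's method with $\eta_t\in[\frac12,1]$, and suppose its iterates satisfy Assumption 1. Then $\pi(w_t)$ converges, quadratically for unit steps, to a point with excess loss $\Theta(\operatorname{dist}(\gamma^*,\mathbb R\gamma_0)^2)$. The matrices $W_t$ are unbounded.*
2. *Take unit damped steps with $\lambda=\|g\|^\alpha$, and put $q=\min(1+\alpha,3-\alpha)$. If $0<\alpha<2$, the iterates converge to a local minimizer and $e(w_{t+1})=O(e(w_t)^q)$.*
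3. *Let $\alpha>0$ and $\alpha\ne1$. For almost every direction $\omega$, any unit damped step from $w^*+r\omega$ leaves an error $\Omega(r^{\max(q,1)})$ as $r\downarrow0$.*

See Appendix B.4. Only $\alpha=1$ gives a quadratic step. The proof also shows that deleting the dead directions, that is, solving $H_0\delta^0=-g$, restores quadratic convergence without damping.

### 4.4 Wide Networks

LayerNorm confines activations to a proper subspace at every dataset size. A layer wider than the dataset does the same, and then far more is frozen.

**Theorem 5** (Frozen first layer). *Consider $x\mapsto a^\top\tanh(W^\top\tanh(U^\top x))$ with squared loss on $k>m$ samples in $\mathbb R^m$. Let the hidden widths satisfy $n_1\ge k^2$ and $n_2\ge k$. For almost all inputs, labels and initial weights, the Newton equation is solvable at every iterate and $U_t=U_0$ for all $t$, under the step-size proviso of Theorem 3.*

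See Appendix B.5.

## 5 Example

We ran no experiments, but the smallest instance of the mechanism can be solved by hand. Let
$$f(x,w_1,w_2)=\tfrac12x^2+\tfrac12a^2,\qquad a=w_1+xw_2,$$
where $x$ plays the role of a ratio of gains. The gradient is $(x+aw_2,\,a,\,ax)$, so $x$ is the ratio of two of its entries. Along a Newton direction all gradient entries shrink at the same rate, so $x$ cannot move.

Explicitly, $\det\nabla^2f=-a^2$ and $\delta=(0,\;x^2/a-a,\;-x/a)$. Take $a_0x_0\neq0$ and a constant step $\eta\in(0,1)$. Then $x_t=x_0$ and $a_t=(1-\eta)^ta_0$. The loss tends to $x_0^2/2$ while $w_2$ diverges. The step $\eta=1$ lands exactly on $a=0$, where the rank condition fails. This illustrates the exceptional step sizes of Theorem 3.

## 6 Discussion and Conclusion

The difference between the Hessian and the Gauss–Newton matrix vanishes at a zero-loss minimizer, yet it decides whether Newton's method can get there. Centering creates dead directions, the exact Hessian turns them into constraints on the gain, and the post-norm skip connection makes those constraints costly. An optimizer that uses exact curvature should remove these directions or keep its damping well above $\|G\|^2$.

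Exact freezing concerns the undamped method without weight decay. By (4), the obstruction fades once $\|G\|^2$ is small compared with $\lambda$. Theorems 2 and 3 treat one single-head block with fixed output gain and a student of the teacher's size, and they give no explicit value for the floor. A wider student may imitate the gain with spare neurons. We have not shown that Assumption 1 persists for ReLU, or for steps exactly equal to one. Theorem 1 covers both cases whenever the assumption holds.

## A Appendix / Auxiliary Results

### A.1 Standard Properties

**Property 1.** The zero set of a nonzero real-analytic function on $\mathbb R^j$ is null. It is discrete if $j=1$.

The exponential and the error function are definable in a common o-minimal expansion of the real field (Speissegger, 1999). Hence the block (1) is definable in cases (R) and (S), and we may use the next two facts.

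**Property 2** (van den Dries, 1998). Definable maps do not increase dimension, and a definable set has the same dimension as its closure. A definable subset of $\mathbb R^D$ of dimension less than $D$ is null.

**Property 3** (Laskowski, 1992). A definable family of sets has finite VC dimension. Consequently, a uniformly bounded definable family of functions obeys the uniform strong law of large numbers.

**Lemma 2.** *Let $H$ be symmetric, and let subspaces $\mathcal D,\mathcal V$ satisfy $g\perp\mathcal D$ and $H\mathcal D=\mathcal V^\perp$. Then every solution of $H\delta=-g$ lies in $\mathcal V$. If $\delta\in\mathcal V$ and $H\delta+g\perp\mathcal V$, then $H(\delta+\xi)=-g$ for some $\xi\in\mathcal D$.*

*Proof.* A solution satisfies $\langle\delta,H\xi\rangle=-\langle g,\xi\rangle=0$ for all $\xi\in\mathcal D$. For the second claim, note that $H\delta+g\in H\mathcal D$. ∎

### A.2 Identifiability of the Block

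We write tokens as column vectors $x_i$ and put
$$M=W_QW_K^\top/\sqrt{d_K},\qquad V=CW_V^\top,\qquad T=C+V,\qquad B=C\Gamma|_E .$$
Let $a_l\in E$ be the columns of $C\Gamma W_1$, and let $b_l\in E$ be the rows of $W_2C$. If $\bar x_i$ is the attention average for token $i$, then
$$Z_i=N(\Phi(N(u_i))),\qquad u_i=Cx_i+V\bar x_i,\qquad \Phi(y)=By+\sum_lb_l\,\sigma(\langle a_l,y\rangle).$$

Call $w$ *generic* if the following hold:

- $\gamma$ has no zero entry, and $W_Q,W_K$ have full column rank;
- $V\ne0$, and $T$ maps onto $E$;
- every $b_l$ is nonzero, and the $a_l$ are pairwise linearly independent;
- in case (S), $D\Phi(0)$ is invertible on $E$;
- in case (R), $J_I=B+\sum_{l\in I}b_la_l^\top$ is invertible on $E$ for every $I\subset\{1,\dots,n\}$.

These conditions exclude zero sets of polynomials. Since $B$ is positive definite for positive $\gamma$, they hold almost everywhere, and also almost everywhere on the slice $\gamma=\gamma_0$. A dot denotes the derivative along a parameter direction $\dot w$.

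**Lemma 3.** *Let Assumption 2 hold and let $w$ be generic. Suppose $\dot Z=0$ for every input at which the block is smooth.*

- *In case (S), $\dot\gamma,\dot V,\dot M$ and all $\dot a_l,\dot b_l$ vanish.*
- *In case (R), after subtracting from $\dot w$ a multiple of the direction that rescales $\gamma$, the derivatives of $\gamma,V,M$ and all $b_la_l^\top$ vanish.*

*Proof.* **Step 1.** We find a linear map $R:E\to E$ with $\dot V=RT$ such that $\dot u_1-Ru_1\in\mathbb Ru_1$ for all inputs near some constant sequence. On the constant sequence $(x,\dots,x)$ we have $u_1=Tx$ and $\dot u_1=\dot Vx$.

*Case (S).* The map $N$ is a diffeomorphism from $E$ onto a ball, and $D\Phi(0)$ is invertible. For small $u_1$, the equation $\dot Z_1=0$ can therefore be solved as $\dot u_1=h(u_1)$, where the function $h$ does not depend on the input. Constant sequences give $\dot Vx=h(Tx)$ for small $x$. Hence $\dot V$ vanishes on $\ker T$, so $\dot V=RT$ for some $R$. Since $T$ is onto, $h=R$ near zero.

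*Case (R).* By homogeneity, $Z_1=N(J_Iu_1)$, where $I$ is the set of active neurons. So $\dot Z_1=0$ means that $(J_Iu_1)^{\boldsymbol\cdot}$ is parallel to $J_Iu_1$. On constant sequences, $(J_IT)^{\boldsymbol\cdot}x$ is parallel to $J_ITx$ throughout an open cell. Since $J_IT$ has rank at least two, unique factorization applied to the $2\times2$ minors gives $(J_IT)^{\boldsymbol\cdot}=\kappa_IJ_IT$ for a scalar $\kappa_I$.

The cells are cut out by the distinct hyperplanes $\langle a_l,Tx\rangle=0$. For adjacent cells $I$ and $I'=I\cup\{l\}$,
$$(b_la_l^\top T)^{\boldsymbol\cdot}-\kappa_{I'}\,b_la_l^\top T=(\kappa_{I'}-\kappa_I)J_IT .$$
The left side has rank at most two, while $J_IT$ has rank $d-1\ge3$. So all the $\kappa_I$ are equal.

Rescaling $\gamma$ rescales every $J_I$, so we may assume that the common value is zero. Then every $b_la_l^\top T$ has zero derivative, and so does $BT$. With $R=-B^{-1}\dot B$ we obtain $\dot V=\dot T=RT$ and $\dot J_I=-J_IR$. For a general smooth input, $(J_Iu_1)^{\boldsymbol\cdot}=J_I(\dot u_1-Ru_1)$. The claim follows because $J_I$ is invertible.

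**Step 2.** Take the input $(x,x+y,\dots,x+y)$. Then $\bar x_1=x+\rho y$, where $\rho/(1-\rho)=(L-1)\exp(x^\top My)$. Hence
$$u_1=Tx+\rho Vy,\qquad \dot u_1-Ru_1=\rho RCy+\rho(1-\rho)(x^\top\dot My)Vy .$$
By Step 1,
$$\big(RCy+(1-\rho)(x^\top\dot My)Vy\big)\wedge(Tx+\rho Vy)=0$$
on an open set of $(x,y)$, and so everywhere by analyticity. The Taylor term bilinear in $(x,y)$ is $RCy\wedge Tx$. Since $T$ is onto, $R=0$. What remains is $(x^\top\dot My)\,Vy\wedge Tx=0$, which gives $\dot M=0$.

Thus $\dot V=0$. In case (R) we also get $\dot B=0$ and $(b_la_l^\top)^{\boldsymbol\cdot}=0$.

**Step 3, case (S).** Now $\dot u_1=0$, so $\dot\Phi$ vanishes on a ball and hence on $E$:
$$\dot By+\sum_j\big[\dot b_j\,\sigma(\langle a_j,y\rangle)+b_j\langle\dot a_j,y\rangle\,\sigma'(\langle a_j,y\rangle)\big]=0 .$$
We isolate one neuron by differentiation, as is usual for ridge functions (Pinkus, 2015). Fix $l$. Choose $h_1,\dots,h_n\in E$ with $\langle a_l,h_j\rangle=1$ for all $j$ and $\langle a_j,h_j\rangle=0$ for $j\neq l$. The operator $\prod_j\partial_{h_j}^2$ kills the linear term and all terms with $j\ne l$. With $\psi=\sigma^{(2n)}$, $t=\langle a_l,y\rangle$ and $\kappa=2\sum_j\langle\dot a_l,h_j\rangle$, it leaves
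$$(\dot b_l+\kappa b_l)\psi(t)+b_l\langle\dot a_l,y\rangle\psi'(t)=0 .$$
Since $\sigma$ is not a polynomial, $\psi'\not\equiv0$, so $\dot a_l$ is a multiple of $a_l$. A nonzero multiple would make $t\psi'$ proportional to $\psi$. Then $\psi$ would be a monomial, which is impossible. Hence $\dot a_l=0$, so $\kappa=0$ and $\dot b_l=0$. This holds for every $l$, so $\dot B=0$.

**Step 4.** In both cases $\dot B=0$. Apply this to a difference $\mathbf e_i-\mathbf e_j$ of basis vectors. Then $\dot\gamma_i\mathbf e_i-\dot\gamma_j\mathbf e_j$ is a multiple of $\mathbf 1$. As $d\ge3$, this forces $\dot\gamma=0$. ∎

## B Appendix / Proofs of the Theorems

### B.1 Proof of Lemma 1 and Theorem 1

Differentiating the invariance in $\mu$ gives $\nu^\top G\mu=0$ at all nearby points. This is $\langle g,\xi_\mu\rangle=0$. Differentiating this identity along $\delta$ gives $\langle H\delta,\xi_\mu\rangle+D\nu[\delta_\theta]^\top G\mu=0$. If $H\delta=-g$, the first term vanishes. This proves Lemma 1, and $D\nu[\delta]=-\Gamma^{-2}\delta_\gamma$ gives (3).

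Under Assumption 1 the range of $G$ is $\nu^\perp$. The range of $\Gamma^{-2}G$ is then $(\Gamma^2\nu)^\perp=\gamma^\perp$. Hence $H\mathcal D=\mathcal V_\gamma^\perp$, and Lemma 2 gives parts 1 and 2.

The kernel of $H|_{\mathcal D}$ has dimension $n-d+1$. Let $\mathcal D'$ be a complement of it in $\mathcal D$. On $\mathcal D'\oplus\mathcal V_\gamma^\perp$ the form $H$ has matrix $\left(\begin{smallmatrix}0&Q\\Q^\top&*\end{smallmatrix}\right)$, with $Q$ invertible of size $d-1$. Such a matrix has signature $(d-1,d-1)$, which proves part 3. ∎

### B.2 Proof of Theorem 2

Let $\mathcal Z_k(w)$ be the vector of all outputs on the $k$ inputs.

**Dimensions.** In case (S), $\mathcal Z_k$ factors through $(\gamma,V,M,(a_l),(b_l))$. These range over a set of dimension
$$D=d+d(d-1)+d_K(2d-d_K)+2n(d-1).$$
In case (R), homogeneity lets us normalize $\gamma$ and each $a_l$, and we lower $D$ by $n+1$. In both cases
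$$\dim\mathcal Z_k(\mathbb R^p)\le D,\qquad \dim\overline{\mathcal Z_k(\mathcal V_{\gamma_0})}\le D-(d-1),$$
by Property 2.

**Rank.** Let $w^*$ be generic. Choose smooth inputs one at a time, each shrinking the kernel of the Jacobian, until this is no longer possible. At most $p$ inputs are used, and by Lemma 3 the resulting rank is $D$. The rank stays $D$ under small changes of these inputs.

The block at $w^*$ is smooth for almost every input, and the input density is positive. So almost surely $D\mathcal Z_k(w^*)$ has rank $D$ for all large $k$. In case (S), Property 1 gives this for all $k\ge p$.

**Part 1.** Fix $k$ and the inputs. Near a smooth point of rank $D$, some $D$ coordinates of $\mathcal Z_k$ form a submersion into $\mathbb R^D$. The corresponding projection of $\overline{\mathcal Z_k(\mathcal V_{\gamma_0})}$ is null. Hence the teachers of rank $D$ whose output lies in this closure form a null set. By Fubini's theorem, for almost every teacher, almost surely, $\mathfrak f_k>0$ whenever the rank is $D$.

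Let $\mathfrak f_\infty$ be the infimum of the population loss over $\mathcal V_{\gamma_0}$. If it were zero, some sequence of blocks in $\mathcal V_{\gamma_0}$ would converge to the teacher in $L^2$. A subsequence would converge at almost every input. Then almost surely $\mathfrak f_k=0$ for every $k$, a contradiction. The outputs are uniformly bounded, so Property 3 gives $\mathfrak f_k\to\mathfrak f_\infty>0$.

**Part 2.** The rank $D$ is maximal, hence constant near $w^*$. So $\mathcal Z_k$ maps a neighborhood of $w^*$ onto a smooth $D$-dimensional manifold through the target, and the pseudoinverse of the Jacobian is bounded there. The residual $\varrho$ is a chord of this manifold, so its normal component is $O(\|\varrho\|^2)$.

The Gauss–Newton step has length $O(\|\varrho\|)$ and cancels the tangential component to first order. The new residual is therefore $O(\|\varrho\|^2)$. From a close enough start the step lengths have a small sum, so the iterates remain in the neighborhood and converge. ∎

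### B.3 Proof of Theorem 3

On $\mathcal V_{\gamma_0}$ write $\gamma=s\gamma_0$ and $\tilde A=C\Gamma_0W_1$. The loss is an analytic function $\ell$ of the linear coordinates $(s,\tilde A,W_Q,W_K,V,(b_l))$, and $G=\Gamma_0\nabla_{\tilde A}\ell$. Let
$$\chi=s\cdot\det\nabla^2\ell\cdot\sum\big(\text{minors of }G\text{ of size }d-1\big)^2 .$$
This function is jointly analytic in $w\in\mathcal V_{\gamma_0}$, the teacher and the inputs.

Suppose $\chi(w_t)\ne0$. Then Assumption 1 holds and the restricted Newton equation is solvable. By Theorem 1 the full equation is solvable, and every solution $\delta_t$ lies in $\mathcal V_{\gamma_0}$. The function $\eta\mapsto\chi(w_t+\eta\delta_t)$ is analytic and nonzero at $0$, so its zeros are discrete. By induction, Property 1 and Theorem 2, it suffices to find one configuration with $s=1$ and $\chi\ne0$.

Take a generic $w$ with gain $\gamma_0$, and inputs of rank $D$ as in B.2. If the teacher is $w$ itself, then $\bar H=\nabla^2\ell$ is positive semidefinite. By Lemma 3 its kernel consists of the query–key variations with $\dot M=0$. Since $W_Q$ and $W_K$ have full column rank, this kernel is
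$$\mathcal T=\{\tau_S=(W_QS,\,-W_KS^\top):S\in\mathbb R^{d_K\times d_K}\}.$$
Choose a vector $\bar g$ whose $\tilde A$ block has rank $d-1$ and whose query and key blocks are $W_Q(W_Q^\top W_Q)^{-1}$ and $W_K(W_K^\top W_K)^{-1}$. Then $\langle\bar g,\tau_S\rangle=\operatorname{tr}S-\operatorname{tr}S=0$, so $\bar g=\bar H\omega$ for some $\omega$.

Keep the student at $w$ and move the teacher to $w-r\omega$. Then $\nabla\ell=r\bar g+O(r^2)$ and $\nabla^2\ell=\bar H+O(r)$. In particular, $G$ has rank $d-1$ for small $r\neq0$.

The loss is constant along $(W_Qe^{tS},W_Ke^{-tS^\top})$. Differentiating twice in $t$ gives
$$\nabla^2\ell[\tau_S,\tau_S]=-\big\langle\nabla\ell,\,(W_QS^2,W_K(S^\top)^2)\big\rangle=-2r\operatorname{tr}(S^2)+O(r^2\|S\|^2).$$
The form $\operatorname{tr}(S^2)$ is nondegenerate. The block of $\nabla^2\ell$ on $\mathcal T^\perp$ is uniformly positive definite, and the mixed blocks are $O(r)$. The Schur complement on $\mathcal T$ is therefore also $-2r\operatorname{tr}(S^2)+O(r^2\|S\|^2)$. It is nondegenerate for small $r\ne0$, so $\chi\ne0$. ∎

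### B.4 Proof of Theorem 4

**Part 1.** On $\mathcal V_{\gamma_0}$, the map $\Lambda(s\gamma_0,W,v)=(s,C\Gamma_0W,v)$ is linear and onto, with kernel $\mathcal D$. We have $\mathcal L=\ell\circ\Lambda$, where $\ell(s,\tilde A,v)=F(s\gamma_0,s\tilde A,v)$. By Theorem 1, the points $\Lambda w_t$ are Newton iterates of $\ell$.

For $\gamma_0=\gamma^*$, the function $\ell$ has a minimum with positive definite Hessian. By the implicit function theorem, this minimum persists for nearby $\gamma_0$. In a ball of uniform radius, a Newton step takes an error of size $r$ to one of size at most $(1-\eta_t)r+O(r^2)$. So $\pi(w_t)$ converges to the point $\bar z$ that minimizes $F$ among nearby points with gain in $\mathbb R\gamma_0$. Since $F(z)-F(z^*)=\Theta(\|z-z^*\|^2)$, the excess loss has the stated order. Also $\bar z\ne z^*$, so $\nabla F(\bar z)\ne0$.

Suppose $W_t$ were bounded. Along a subsequence, $w_t\to\bar w$ and $\delta_t\to\bar\delta$. Since $\Lambda w_t$ converges and $\eta_t\ge\frac12$, we have $\bar\delta\in\mathcal D$. Minimality of $\bar z$ gives $G(\bar w)=0$. By (3), $g(\bar w)=-H(\bar w)\bar\delta=0$. But $\pi$ is a submersion at $\bar w$, so $\nabla F(\bar z)=0$, a contradiction.

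**Part 2.** The kernel of $D\pi$ is $\mathcal D$, so $P=D\pi|_{\mathcal D^\perp}$ is uniformly invertible near $w^*$. Put $e=e(w)$ and $\zeta=P^{-1}(\pi(w)-z^*)$. Taylor expansion gives
$$H_0=P^\top\nabla^2F(z^*)P+O(e),\qquad g=H_0\zeta+O(e^2),\qquad \lambda=\Theta(e^\alpha),\qquad K=O(e^2).$$
By (4), and because $\pi$ is quadratic, every damped step satisfies
$$\zeta+\delta^0=(H_0+\lambda I)^{-1}\big(\lambda\zeta+\lambda^{-1}K\delta^0+O(e^2)\big),\tag{5}$$
$$\pi(w+\delta)-z^*=P(\zeta+\delta^0)+\big(0,\;C\operatorname{diag}(\delta_\gamma)\delta_W,\;0\big).\tag{6}$$
If $0<\alpha<2$, the matrix in (4) is uniformly positive definite. Hence $\delta^0=O(e)$ and $\mu=O(e^{2-\alpha})$. By (5) and (6), the new error is $O(e^{1+\alpha}+e^{3-\alpha}+e^2)=O(e^q)$. The step lengths are $O(e+e^{2-\alpha})$ and have a small sum, so the iterates stay near $w^*$ and converge.

If we solve $H_0\delta^0=-g$ and set $\mu=0$ instead, the terms containing $\lambda$ and $K$ are absent, and the new error is $O(e^2)$.

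**Part 3.** Let $w=w^*+r\omega$. For almost every $\omega$ we have $e=\Theta(r)$. If $\alpha<1$, the term $\lambda\zeta$ contributes $\Theta(r^{1+\alpha})$ to (6), and all other terms are $O(r^2)$.

Now let $\alpha>1$. We have $G=rG_1+O(r^2)$. Because $\nabla^2F(z^*)$ is invertible and $D\pi$ is onto, the linear map $\omega\mapsto G_1$ is onto the matrices with columns in $\nu(\gamma^*)^\perp$. So for almost every $\omega$, the matrix $G_1$ has rank $d-1$ and $\omega_\gamma\notin\mathbb R\gamma^*$. Then $K=r^2K_1+O(r^3)$ with $\ker K_1=\mathbb R\gamma^*$, so $K_1\omega_\gamma\ne0$.

Let $y=r\omega_\gamma+\delta_\gamma$ be the error in the gain after the step. The $\gamma$ block of (5) reads
$$y=\lambda^{-1}\big[(H_0+\lambda I)^{-1}\big]_{\gamma\gamma}K\delta_\gamma+O(r^2),$$
and the bracketed block is uniformly positive definite. Fix a small constant $c>0$. If $\|y\|\ge cr$, the claim holds. Otherwise $\|K\delta_\gamma\|=\Omega(r^3)$, and so $\|y\|=\Omega(r^{3-\alpha})$. In both cases $\|y\|=\Omega(r^{\max(q,1)})$. ∎

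### B.5 Proof of Theorem 5

Let $X\in\mathbb R^{k\times m}$ have rows $x_i$.

**Linear independence.** For almost every $X$, the $k^2$ functions
$$\varphi_{ij}(u)=\cosh^2\langle x_i,u\rangle\,\tanh\langle x_j,u\rangle$$
are linearly independent. To see this, restrict to a line $u=tu_0$ on which the numbers $\langle x_i,u_0\rangle$ are rationally independent. The functions $z_i=e^{2t\langle x_i,u_0\rangle}$ are then algebraically independent, and
$$\varphi_{ij}=\frac{(z_i+1)^2}{4z_i}\cdot\frac{z_j-1}{z_j+1}.$$
In any linear relation, the residue at $z_j=-1$ shows that the coefficients with $i\ne j$ vanish. The remaining functions $(z_i-z_i^{-1})/4$ are independent. The same poles show that the functions $\tanh\langle x_j,u\rangle$ are independent.

By Property 1, for almost every $U$, no nonzero combination of the $\varphi_{ij}$ vanishes at all $n_1\ge k^2$ columns $u_l$ of $U$. Likewise, $Y=\tanh(XU)$ has rank $k$.

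**The constraint.** The gradient in $W$ is $G=Y^\top\Delta$. Here $\Delta_{il}$ is a constant times $\varrho_ia_l\tanh'((YW)_{il})$, where $\varrho_i$ is the $i$th residual. Since $W\mapsto YW$ is onto and $n_2\ge k$, the matrix $\Delta$ has rank $k$ almost everywhere.

Let $\mathcal D$ be the space of variations of $W$ annihilated by $Y$. Every $\nu\in\ker Y$ extends to a smooth function of $U$ with $Y\nu=0$, and then $G^\top\dot\nu=-\Delta^\top\dot Y\nu$. By Lemma 1, $\delta\perp H\mathcal D$ if and only if $\dot Y$ vanishes on $\ker Y$. Equivalently, $\dot Y=RY$ for some $k\times k$ matrix $R$.

Column $l$ of this equation is
$$X\dot u_l=\cosh^2(Xu_l)\circ R\tanh(Xu_l),$$
where $\circ$ is the entrywise product. As $k>m$, for almost every $X$ there is a vector $c\in\ker X^\top$ with no zero entry. Pairing with $c$ gives $\sum_{i,j}c_iR_{ij}\varphi_{ij}(u_l)=0$ for all $l$. Hence $R=0$, so $X\delta_U=0$ and $\delta_U=0$. Conversely, $\delta_U=0$ gives $\dot Y=0$. Thus $H\mathcal D=\mathcal V^\perp$ for $\mathcal V=\{\delta:\delta_U=0\}$, and Lemma 2 applies.

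**Solvability.** With $U$ fixed, the loss is a function $\ell$ of $a$ and $S=YW$. Let all labels equal $\tau\to\infty$. Then $\nabla^2\ell/\tau$ tends to a nonzero multiple of the Hessian of $\sum_{i,l}a_l\tanh S_{il}$, which is block diagonal in $l$. For positive $a$ and $S$, block $l$ has the invertible diagonal part $\operatorname{diag}_i(a_l\tanh''S_{il})$, with Schur complement
$$-\sum_i\frac{(\tanh'S_{il})^2}{a_l\tanh''S_{il}}\ne0 .$$
So $\det\nabla^2\ell$ is not identically zero, and Lemma 2 gives solvability almost everywhere.

Finally, the conditions $\operatorname{rank}\Delta=k$ and $\det\nabla^2\ell\ne0$ say that an analytic function of $(W,a)$ is nonzero. They persist along the iterates exactly as in B.3. ∎
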